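# An Exponential Gap at p = 1 in L^p Approximation by Sigma–Pi Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the number m of neurons that a Sigma–Pi network**

$$\sum_{j=1}^{m} g_j\left(\prod_{k=1}^{n}(x_k-\theta_k^j)\right)$$

**needs on the cube $[0,1]^n$. The parameters are unrestricted, and each neuron may have its own activation function, provided that the neuron is integrable. For every $1<b<2$ and all large $n$, at least $b^n$ neurons are needed to approximate $\cos(n^2|x|^2)$ within $1/3$ in $L^p$, $p\ge1$. For every $0<p<1$, $O(n^3)$ neurons with one specially constructed smooth activation function give error $2^{-n}$. If $|x|^2$ is replaced by $\sum_k\varphi(x_k)$, with $\varphi$ a fixed polynomial of degree $d\ge2$, the two bounds become $b^n$ for every $1<b<d$, and $O(n^{4d})$. In large even dimension we also give an explicit function for which error $1/4$ in $L^p$, $p\geq 1$, takes $n^{\Theta(n)}$ neurons.**

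***Index Terms*—Depth separation, $L^p$ approximation, lower bound, radial function, Sigma–Pi neural network.**

## I. Introduction

A Sigma–Pi network with one hidden layer and activation function $g$ computes

$$\sum_{j=1}^{m} c_j\, g\left(\prod_{k=1}^{n}\frac{x_k-\theta_k^j}{\lambda_k^j}\right). \tag{1}$$

The density problem for these networks was solved for continuous $g$ in [1] and [2]. Luo and Shen [3] solved it for $g\in L^p_{loc}(\mathbb R)$, $1\le p<\infty$. They showed that the networks are dense in $L^p$ on all compact sets unless $g$ is a.e. a linear combination of the functions $t^k(\ln|t|)^j$, $k\ge0$, $0\le j<n$.

That theorem gives no bound on $m$. We ask whether, for simple targets and a well chosen $g$, it can be strengthened to a bound that is polynomial in $n$. To cover all choices of $g$ at once, let $K=[0,1]^n$ and $\pi(x)=\prod_k x_k$, and let $\Sigma_m$ be the set of functions

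$$F(x)=\sum_{j=1}^m g_j(\pi(x-\theta^j)),\qquad \theta^j\in\mathbb R^n, \tag{2}$$

where the $g_j$ are Borel functions and each term is integrable on $K$. This set contains every network (1) whose terms are integrable. For $0<p\le\infty$, put

$$m_p(f,\varepsilon)=\min\{m:\ \|f-F\|_{L^p(K)}\le\varepsilon\text{ for some }F\in\Sigma_m\}.$$

Many lower bounds are known for ordinary networks, whose neurons are ridge functions $h(a\cdot x)$. In fixed dimension, the order of approximation of Sobolev classes was found in [5] for $L^2$ and in [6] down to $L^1$. In growing dimension, exponential lower bounds for explicit functions were proved in [7]–[9]. They use the $L^2$ norm of specially chosen measures with unbounded support, and they rest on the fact that the Fourier transform of a ridge function is carried by a line. The bounds in [10] and [11] hold in $L^2$ on bounded domains, with a restriction on the size of the weights. Recent work treats Gaussian and other product distributions and deeper ReLU networks [12]–[14].

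Lower bounds for ridge functions do not transfer to (2). A ridge function is a limit of single Sigma–Pi neurons, while a general Sigma–Pi neuron has an argument of degree $n$ and curved level sets. To our knowledge, no exponential lower bound for an explicit function has been published for (2).

In this paper we prove such a bound in $L^1$, and hence in the whole range of $p$ treated in [3]. We then show that this range is exact: for every $p<1$, the same radial function needs only polynomially many neurons. Section II states the results. Section III contains five lemmas, and Section IV derives the results from them.

## II. Main Results

Let $\varphi$ be a nonconstant real-analytic function on $[0,1]$, and put

$$\Phi(x)=\sum_{k=1}^n\varphi(x_k).$$

Let $D(\varphi)$ be the least degree of a nonzero real polynomial in two variables that vanishes on the arc

$$\{(\varphi'(y),\,y\varphi'(y)):\ 0\le y\le1\}. \tag{3}$$

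If there is no such polynomial, put $D(\varphi)=\infty$. By Lemma 3, $D(\varphi)=d$ when $\varphi$ is a polynomial of degree $d$. We write $\|\cdot\|_p$ for the norm or quasi-norm of $L^p(K)$.

*Theorem 1:* Let $1<b<D(\varphi)$. There is a constant $C=C(\varphi,b)$ such that, for all $n,m\ge1$, $\omega\ge C$, $f\in L^\infty(K)$ and $F\in\Sigma_m$,

$$\left|\int_K f\,e^{-i\omega\Phi}\,dx\right|\le e^{Cn/\omega}\,\|f-F\|_1+C\,m\,b^{-n}\,\|f\|_\infty. \tag{4}$$

*Theorem 2:* There is a function $g\in C^\infty(\mathbb R)$ with the following properties. Let $n\ge1$ and $0<p<1$, and let $H$ be a polynomial of degree at most $N$ in one variable.

1) $H(|x|^2)$ is a limit in $L^p(K)$ of networks (1) with $N+1$ neurons.
2) If $\varphi$ is a polynomial of degree $d$, then $H(\Phi)$ is a limit in $L^p(K)$ of networks (1) with $(ndN+1)^d$ neurons.

Together, the two theorems give the gap at $p=1$.

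*Corollary 3:* Let $f_n=\cos(n^2\Phi)$.

1) If $1\le p\le\infty$ and $1<b<D(\varphi)$, then $m_p(f_n,1/3)\ge b^n$ for all large $n$.
2) If $0<p<1$ and $\varphi$ is a polynomial of degree $d$, then $m_p(f_n,2^{-n})=O(n^{4d})$. For $\Phi=|x|^2$ the bound is $O(n^3)$. Both bounds are achieved by networks (1) with the function $g$ of Theorem 2.

Theorem 1 also applies to targets that do not oscillate.

*Corollary 4:* Let $f_n$ be the indicator function of $\{x\in K:|x|^2\le n/3\}$. For every $1<b<2$ there is a $c>0$ such that $m_1(f_n,cn^{-3/2})\ge b^n$ for all large $n$.

For a bilinear phase, the method determines the logarithm of the number of neurons up to a constant factor.

*Theorem 5:* There is an absolute constant $C$ with the following property. Let $n\ge4$ be even, let $\omega\ge\max(n^2,C)$, and put $\Psi(x)=\sum_{k=1}^{n/2}x_{2k-1}(1+x_{2k})$. Then, for $1\le p\le\infty$,

$$\omega^{n/200}\le m_p(\cos(\omega\Psi),1/4)\le\omega^{2n}. \tag{5}$$

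*Remark 6:* If $h$ is continuous and all $a_k\ne0$, then $h(a\cdot x)$ is the uniform limit, as $t\to0$, of the Sigma–Pi neurons $h\big(t^{-1}\ln\prod_k(1+ta_kx_k)\big)$. Hence every integrable ridge function lies in the $L^1$ closure of $\Sigma_1$. Our lower bounds follow from inequalities that pass to $L^1$ limits. They therefore hold also for ordinary networks with integrable neurons, for Lebesgue measure on the cube and with no bound on the weights.

*Remark 7:* Theorem 1 says nothing when $D(\varphi)=1$, and this exception is necessary. The arc (3) lies on a line exactly when $\varphi$ is affine or $\varphi(y)=a\ln|y-\theta|+c$. In these cases every continuous function of $\Phi$ is a single neuron or a uniform limit of single neurons.

*Remark 8:* Several tools are borrowed. Lemma 1 adapts the method of partial derivatives of Nisan and Wigderson [15] (see also [16]). We replace the derivatives by the operators generated by translations and dilations, the symmetries used in [1] and [3]. The trace norm is a familiar robust substitute for rank [17]. The normalization in Lemma 3 is Forster's [18], and Lemma 4 comes from Peetre [19]. Differentiation with respect to network parameters is used in [4]. The device of storing many functions in one activation function comes from [20].

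## III. Some Notations and Lemmas

Write $\partial=\partial/\partial y$. Let $\mathcal D_N$ be the complex span of the operators

$$y^a\partial^c,\qquad 0\le a\le c\le N.$$

The formal transpose $P'$ of $P\in\mathcal D_N$ is defined linearly by $(y^a\partial^c)'u=(-\partial)^c(y^au)$.

For a matrix $X$, let $\|X\|$ be its operator norm, $|X|=(X^*X)^{1/2}$, and $\|X\|_*=\operatorname{tr}|X|$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

Lemmas 1 and 2 concern the following setting. Let $\kappa\in\{1,2\}$, $n=\kappa r$ and $Z=[0,1]^\kappa$. Write $x\in K$ as $(z_1,\dots,z_r)$ with $z_k\in Z$, and let $y$ denote the first coordinate of $z\in Z$. We are given:

- a smooth real function $\psi$ on $Z$ and a number $\omega>0$;
- a smooth, real, nowhere vanishing column vector $v=(v_1,\dots,v_R)^T$ on $Z$;
- a function $\chi\in C_0^\infty((0,1))$ with $0\le\chi\le1$;
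- operators $P_1,\dots,P_R\in\mathcal D_N$.

Put $u_l=e^{-i\omega\psi}\chi(y)v_l/|v|^2$. Define a matrix $A(z)$, with indices $0,\dots,R$, by

$$A_{jl}=P_j'u_l,\quad A_{0l}=A_{j0}=0\quad(1\le j,l\le R),\qquad A_{00}=e^{-i\omega\psi}-\sum_{j=1}^RA_{jj}.$$

Thus $\operatorname{tr}A=e^{-i\omega\psi}$. For $f\in L^1(K)$, put

$$\mathbf A(x)=A(z_1)\otimes\cdots\otimes A(z_r),\qquad M(f)=\int_Kf(x)\mathbf A(x)\,dx.$$

*Lemma 1:* If $F\in\Sigma_m$, then $\operatorname{rank}M(F)\le m(rN+1)(N+2)^r$.

*Proof:* It suffices to treat one neuron $h(\pi(x-\theta))$. Let $s\ge0$ be an integer and $\tau\in\mathbb R$. For $a\le c\le N$,

$$y^a\partial^c(y-\tau)^s=s(s-1)\cdots(s-c+1)\sum_{\mu=0}^a\binom a\mu\tau^{a-\mu}(y-\tau)^{s-c+\mu}.$$

The right side vanishes if $c>s$. Consequently

$$P_j(y-\tau)^s=\sum_{c=0}^{\min(N,s)}q_{jc}(s)\,(y-\tau)^{s-c}, \tag{6}$$

where each $q_{jc}$ is a polynomial in $s$ of degree at most $N$, with coefficients depending on $\tau$.

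The function $\pi(x-\theta)^s$ is a product over the $r$ blocks. Hence $M(\pi(x-\theta)^s)$ is a tensor product of $r$ matrices. In each factor we integrate by parts in $y$. There are no boundary terms, because of $\chi$. By (6), the columns of that factor lie in the span of the $N+2$ vectors

$$(1,0,\dots,0)^T,\qquad (0,q_{1c}(s),\dots,q_{Rc}(s))^T\quad(0\le c\le N).$$

The range of $M(\pi(x-\theta)^s)$ therefore lies in the span of $(N+2)^r$ vectors, each a polynomial in $s$ of degree at most $rN$. The coefficients of these polynomials span a space $W_\theta$ that does not depend on $s$, and

$$\dim W_\theta\le(rN+1)(N+2)^r.$$

So the range of $M(h(\pi(x-\theta)))$ lies in $W_\theta$ whenever $h$ is a polynomial. The distribution of $\pi(x-\theta)$ is a compactly supported measure, and polynomials are dense in its $L^1$ space. Since $M$ is continuous on $L^1(K)$, the same inclusion holds for every integrable neuron. ■

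*Lemma 2:* Let $\beta>0$ and $0<\delta\le1$. Suppose that

$$\int_Z\frac{vv^T}{|v|^2}\,dz\le\beta I,\qquad \int_0^1(1-\chi)\,dy\le\beta, \tag{7}$$

$$\sum_{j,l=1}^R|P_j'u_l-v_ju_l|\le\frac\delta2\quad\text{on }Z. \tag{8}$$

Then, for all $f\in L^\infty(K)$ and $F\in\Sigma_m$,

$$\left|\int_Kf\,e^{-i\omega\sum_k\psi(z_k)}dx\right|\le e^{r\delta}\|f-F\|_1+m(rN+1)\big[(N+2)(\beta+2\sqrt\delta)\big]^r\|f\|_\infty. \tag{9}$$

*Proof:* Let $B(z)$ be the block diagonal matrix with blocks $1-\chi$ and $\chi vv^T/|v|^2$. Then $B\ge0$, $\operatorname{tr}B=1$ and $\int_ZB\le\beta I$.

The entries of $A-e^{-i\omega\psi}B$ with $j,l\ge1$ are those in (8), and its $(0,0)$ entry is $\sum_j(v_ju_j-P_j'u_j)$. Hence $\|A-e^{-i\omega\psi}B\|_*\le\delta$, and so $\|A\|_*\le1+\delta$. The trace norm is multiplicative on tensor products, which gives

$$\|M(f)\|_*\le e^{r\delta}\|f\|_1\qquad(f\in L^1(K)). \tag{10}$$

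Next, $\|A^*A-B^2\|\le3\delta$, so $A^*A\le(B+2\sqrt\delta I)^2$. The square root is operator monotone, and therefore $|A|\le B+2\sqrt\delta I$. The same bound holds for $|A^*|$. Taking tensor products and integrating, we obtain

$$\int_K|\mathbf A|\,dx\le(\beta+2\sqrt\delta)^rI,\qquad \int_K|\mathbf A^*|\,dx\le(\beta+2\sqrt\delta)^rI.$$

For any vectors $\xi,\eta$, the singular value decomposition gives

$$|\langle\mathbf A\xi,\eta\rangle|^2\le\langle|\mathbf A|\xi,\xi\rangle\,\langle|\mathbf A^*|\eta,\eta\rangle.$$

By the Cauchy–Schwarz inequality in $x$,

$$\|M(f)\|\le(\beta+2\sqrt\delta)^r\|f\|_\infty. \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the range of $M(F)$. The integral in (9) equals

$$\operatorname{tr}M(f)=\operatorname{tr}\big((I-\Pi)M(f-F)\big)+\operatorname{tr}\big(\Pi M(f)\big).$$

The first term has modulus at most $\|M(f-F)\|_*$. The second has modulus at most $\operatorname{rank}(\Pi)\,\|M(f)\|$. Now (10), (11) and Lemma 1 give (9). ■

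*Lemma 3:* Let $V_N$ be the real span of the functions $y^a\varphi'(y)^c$, $0\le a\le c\le N$, and let $R=\dim V_N$.

1) $R/N\to D(\varphi)$ as $N\to\infty$. If $\varphi$ is a polynomial of degree $d$, then $D(\varphi)=d$.
2) $V_N$ has a basis $v=(v_1,\dots,v_R)^T$ that vanishes nowhere and satisfies $\int_0^1vv^T/|v|^2\,dy=I/R$.

*Proof:* 1) $V_N$ consists of the restrictions to the arc (3) of the polynomials of degree at most $N$. If $D(\varphi)=\infty$, then $R=\binom{N+2}2$.

Otherwise, let $Q$ be a polynomial of degree $D=D(\varphi)$ that vanishes on the arc. It is irreducible, because the analytic functions on $[0,1]$ have no zero divisors. The arc is an infinite set, since $\varphi$ is not constant. By Bézout's theorem, every polynomial that vanishes on it is divisible by $Q$. Thus, for $N\ge D$,

$$R=\binom{N+2}2-\binom{N-D+2}2=DN+O(1).$$

If $\varphi$ is a polynomial of degree $d$, then $y^a\varphi'(y)^c$ has degree $a+(d-1)c$. These degrees are at most $dN$, and they include every integer from $(d-1)^2$ to $dN$. Hence $R=dN+O(1)$.

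2) Let $w$ be a basis of $V_N$ that contains the constant $1$, so that $|w|\ge1$. For each unit vector $a$, the function $a\cdot w$ has finitely many zeros. By compactness of the sphere, there is an $\eta\in(0,1)$ such that the set $\{|a\cdot w|<\eta\}$ has measure at most $1/(2R)$ for all unit $a$.

Let $T$ be a real matrix with determinant $1$, and put $\sigma=\|T\|\ge1$. Then $|Tw|\ge\sigma^{1-R}$, and $|Tw|\ge\sigma|a\cdot w|$ for some unit vector $a$. Hence

$$J(T):=\int_0^1\ln|Tw|\,dy\ge\tfrac12\ln\sigma+\ln\eta.$$

So $J$ attains its minimum at some $T$. Put $v=Tw$. For every symmetric $S$ of trace zero, differentiating $J(e^{tS}T)$ at $t=0$ gives $\int v^TSv/|v|^2\,dy=0$. Therefore $\int vv^T/|v|^2\,dy$ is a multiple of $I$. Its trace is $1$, which proves the claim. ■

In the rest of this section $0<p<1$, and distances are measured by the metric $\int|f_1-f_2|^p$. We include a proof of the next lemma for completeness.

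*Lemma 4 [19]:* Let $U$ be a compact interval and $k\ge0$. Let $X$ be the closure in $L^p(U)^{k+1}$ of $\{(G,G',\dots,G^{(k)}):G\in C^\infty(\mathbb R)\}$. Then $X$ contains every vector of smooth functions.

*Proof:* $X$ is a linear space. We show, by downward induction on $a=k,\dots,0$, that it contains the vector with a given smooth function $h$ in place $a$ and zeros elsewhere.

Let $\rho$ be a smooth $1$-periodic bump of mean $1$, width $\tau$ and height $O(1/\tau)$. Then $\int_0^1|\rho|^p=O(\tau^{1-p})$. Let $G$ be the $a$-fold primitive of $h(s)(1-\rho(\lambda s))$, taken from the left endpoint of $U$.

The function $1-\rho$ has a bounded primitive. Hence $G,\dots,G^{(a-1)}$ tend to zero uniformly on $U$ as $\lambda\to\infty$. Moreover, $\int_U|G^{(a)}-h|^p=O(\tau^{1-p})$, uniformly in $\lambda\ge1$. By the induction hypothesis, $(G,\dots,G^{(a)},0,\dots,0)\in X$. Let $\lambda\to\infty$ and then $\tau\to0$. ■

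Put

$$\ell_t(x)=\prod_{k=1}^n(1+tx_k).$$

For $t>0$, a continuous function of $\ell_t$ is a Sigma–Pi neuron with all thresholds equal to $-1/t$.

Call a linear space $E\subset L^p(K)$ *$m$-realizable* if the following holds. For every finite subset of $E$ and every $\varepsilon>0$, there is one set $T\subset(0,\infty)$ of at most $m$ points such that each member of the subset is within $\varepsilon$ of some sum $\sum_{t\in T}h_t(\ell_t)$ with continuous $h_t$. The closure of an $m$-realizable space is $m$-realizable.

For a function $w$ on $K$ and a space $Q$ of polynomials, put

$$\mathcal M(w,Q)=\operatorname{span}\{h(w)\,q:\ h\in C^\infty(\mathbb R),\ q\in Q\}.$$

*Lemma 5:* Let $w_s(x)$ be a smooth real function on $[t,t+1]\times K$, and suppose that the distribution of $w_t$ has a bounded density. Suppose also that $\mathcal M(w_s,Q)$ is $m$-realizable for every $s\in(t,t+1]$. Put

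$$B_{k,a}=\partial_s^k(w_s-w_t)^a\big|_{s=t}.$$

Then, for every integer $J\ge0$, the span of the functions

$$h(w_t)\,q\,B_{k,a},\qquad h\in C^\infty(\mathbb R),\quad q\in Q,\quad 0\le a\le k\le J, \tag{12}$$

is $(J+1)m$-realizable.

*Proof:* Let $E$ be the span of the functions $q\,\partial_s^kG(w_s)|_{s=t}$, where $q\in Q$, $G$ is smooth and $k\le J$. Each of them is the uniform limit, as $\tau\to0^+$, of difference quotients with nodes among $t+\tau,\dots,t+(J+1)\tau$.

Given finitely many members of $E$, choose one small $\tau$ for all of them. Each is then close to a sum of $J+1$ terms, the $j$th of which lies in $\mathcal M(w_{t+j\tau},Q)$. For each $j$, choose a set $T_j$ of at most $m$ points that serves all the $j$th terms. The union of the $T_j$ shows that $E$ is $(J+1)m$-realizable.

Taylor's formula for $G$ gives

$$q\,\partial_s^kG(w_s)\big|_{s=t}=\sum_{a=0}^k\frac{G^{(a)}(w_t)}{a!}\,q\,B_{k,a}.$$

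Fix $a$, and let $U$ contain the range of $w_t$. By Lemma 4, we can make $G^{(a)}$ close to $a!\,h$ in $L^p(U)$, with all the other derivatives of order at most $k$ close to zero. The functions $qB_{k,0},\dots,qB_{k,k}$ are bounded, and so is the density of $w_t$. Hence each function (12) lies in the closure of $E$. ■

## IV. The Proofs of the Theorems

*The Proof of Theorem 1:* By Lemma 3, we can fix $N$ and $b_1$ so that $R/(N+2)>b_1>b$, where $R=\dim V_N$. Take $\kappa=1$, $\psi=\varphi$, and the basis $v$ of Lemma 3. Choose $\chi$ with $\int(1-\chi)\le1/R$. Then (7) holds with $\beta=1/R$.

Fix representations $v_j=\sum_{a\le c\le N}\gamma_{jac}\,y^a\varphi'(y)^c$, and define

$$P_j=\sum_{a\le c\le N}\gamma_{jac}\,y^a\Big(\frac{\partial}{i\omega}\Big)^c\in\mathcal D_N.$$

For every smooth $w$,

$$-\frac{\partial}{i\omega}\big(e^{-i\omega\varphi}w\big)=e^{-i\omega\varphi}\Big(\varphi'w+\frac i\omega w'\Big).$$

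Repeated use of this identity gives $P_j'u_l=v_ju_l+O(1/\omega)$, uniformly on $[0,1]$, for $\omega\ge1$. Thus (8) holds with $\delta=C_1/\omega$, where $C_1$ depends only on $\varphi$ and $b$.

For large $\omega$ we have $\delta\le1$ and $(N+2)(\beta+2\sqrt\delta)\le1/b_1$. Also, $(nN+1)b_1^{-n}\le Cb^{-n}$ for all $n$. Hence (4) follows from (9). ■

*The Proof of Theorem 2:* We first allow a different continuous activation function in each neuron.

1) Put

$$w_s(x)=\sum_{k=1}^n\int_0^{x_k}\frac{d\tau}{1+s\tau},\qquad 0\le s\le1.$$

For $s>0$ we have $w_s=s^{-1}\ln\ell_s$, so $\mathcal M(w_s,\mathbb R)$ is $1$-realizable. The function $w_0=\sum_kx_k$ has density at most $1$, and $\partial_sw_s|_{s=0}=-|x|^2/2$. Apply Lemma 5 with $t=0$ and $J=N$. Since

$$B_{k,k}=k!\,(-|x|^2/2)^k,$$

the span of $1,|x|^2,\dots,|x|^{2N}$ is $(N+1)$-realizable.

2) Put $L=dN$ and $Y=\operatorname{span}\{\ell_s^{\,a}:s\in\mathbb R,\ 0\le a\le L\}$. Let $Y_j$ be the span of all products of $j$ members of $Y$, with $Y_0=\mathbb R$. We claim that $\mathcal M(\ell_t,Y_j)$ is $(nL+1)^j$-realizable for every $t>0$.

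This is clear for $j=0$. Assume it for $j$. The function $\ell_t$ is affine in $x_1$ with slope at least $t$, so its density is at most $1/t$. We may therefore apply Lemma 5 with $w_s=\ell_s$, $Q=Y_j$ and $J=nL$.

For $a\le L$, the function $(\ell_s-\ell_t)^a$ is a polynomial in $s$ of degree at most $nL$. It is thus a linear combination of the $B_{k,a}$, $a\le k\le nL$. So the span of (12) contains all the functions $h(\ell_t)\,q\,(\ell_s-\ell_t)^a$. By the binomial theorem, it contains all the functions $h(\ell_t)\,q\,\ell_s^{\,a}$. This proves the claim for $j+1$.

In particular, $Y_d$ is $(nL+1)^d$-realizable. It contains every polynomial of degree at most $L$ in $\ell_\tau,\ell_{2\tau},\dots,\ell_{d\tau}$.

Now $\ell_s=1+\sum_{j\ge1}e_js^j$, where the $e_j$ are the elementary symmetric polynomials. Taking difference quotients at $s=0$, we see that $e_1,\dots,e_d$ are limits, as $\tau\to0$, of affine functions of $\ell_\tau,\dots,\ell_{d\tau}$. Since $Y_d$ is finite dimensional, it contains every polynomial of degree at most $L$ in $e_1,\dots,e_d$. By Newton's identities, $H(\Phi)$ is such a polynomial.

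It remains to fix the activation function. Let $q_1,q_2,\dots$ list the polynomials with rational coefficients, each infinitely often. Choose $\lambda_j>0$ with $\lambda_{j+1}>j\lambda_j+1$. The intervals $[\lambda_j,j\lambda_j]$ are separated, so there is a $g\in C^\infty(\mathbb R)$ with

$$g(\lambda_js)=q_j(s),\qquad 1\le s\le j.$$

On $K$ we have $1\le\ell_t\le(1+t)^n$. Every $h(\ell_t)$ with $t>0$ and $h$ continuous is therefore a uniform limit of functions $g(\lambda_j\ell_t)$. Each of these is a single neuron of the form (1). ■

We shall use the following elementary fact twice. If $|s|\le S$ and $J\ge6S$, then the Taylor polynomial $H_J$ of degree $J$ of the cosine satisfies

$$|\cos s-H_J(s)|\le\big(eS/(J+1)\big)^{J+1}\le2^{-J-1}. \tag{13}$$

*The Proof of Corollary 3:* 1) Put $\omega=n^2$. Then

$$\int_Kf_ne^{-i\omega\Phi}dx=\frac12+\frac12\Big(\int_0^1e^{-2i\omega\varphi}dy\Big)^n.$$

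The distribution of $\varphi$ is absolutely continuous, so this tends to $1/2$ by the Riemann–Lebesgue lemma. Choose $b<b_1<D(\varphi)$. If $\|f_n-F\|_p\le1/3$, then $\|f_n-F\|_1\le1/3$, and Theorem 1 gives

$$\tfrac12-o(1)\le\tfrac13e^{C/n}+Cmb_1^{-n}.$$

Hence $m\ge b^n$ for large $n$.

2) We have $|n^2\Phi|\le C_0n^3$ with a constant $C_0\ge1$. Use (13) with $J=\lceil6C_0n^3\rceil$, and apply Theorem 2 to $H_J(n^2\Phi)$. ■

*The Proof of Corollary 4:* Let $\rho_n$ be the density of $|x|^2$ on $K$. Since $\int_0^1e^{i\tau y^2}dy=O(|\tau|^{-1/2})$, the function $\rho_7$ is of class $C^2$. It also has compact support. By convolution, $\|\rho_n'\|_{L^\infty(\mathbb R)}$ and $\|\rho_n''\|_{L^1(\mathbb R)}$ are bounded uniformly for $n\ge7$. Two integrations by parts give

$$\left|\int_Kf_ne^{-in|x|^2}dx\right|=\left|\int_{-\infty}^{n/3}\rho_n(s)e^{-ins}ds\right|=\frac{\rho_n(n/3)}n+O(n^{-2}).$$

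We use the local limit theorem [21, Ch. VII]. It states that, for independent identically distributed variables with finite positive variance, the densities of the standardized sums converge uniformly to the normal density, provided that one of them is bounded. Since $|x|^2$ has mean $n/3$, the last expression is at least $c_0n^{-3/2}$ for large $n$, with $c_0>0$.

Apply Theorem 1 with $\varphi(y)=y^2$, $\omega=n$ and a base $b_1\in(b,2)$. If $\|f_n-F\|_1\le\frac12c_0e^{-C}n^{-3/2}$, then $m\ge c_0n^{-3/2}b_1^n/(2C)$. This exceeds $b^n$ for large $n$. ■

*The Proof of Theorem 5:* *Upper bound.* We have $0\le\Psi\le n$. Put $J=\lceil6\omega n\rceil$. By (13), $\cos(\omega\Psi)$ is uniformly within $1/4$ of a polynomial of degree at most $J$ in each variable. The functions $\pi(x-\theta)^J$, $\theta\in\{0,\dots,J\}^n$, span all such polynomials. Their number is $(J+1)^n\le\omega^{2n}$.

*Lower bound.* Below, $C$ and $c$ denote positive absolute constants, and $\omega$ is large. Take $\kappa=2$ and $r=n/2$. For $z=(y,y')$, put $\xi=1+y'\in[1,2]$ and $\psi=y\xi$. Put

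$$L=\lfloor\omega^{1/20}\rfloor,\qquad N=2L,\qquad R=(L+1)^2.$$

Let $T_a$ be the Chebyshev polynomials, and let $v_1,\dots,v_R$ be the functions

$$T_a(\xi/2)\,T_{a'}(y\xi/2),\qquad 0\le a,a'\le L.$$

They satisfy $|v_j|\le1$, and one of them is the constant $1$. Each is a linear combination of monomials $y^a\xi^k$ with $a\le k\le N$. Let $P_j\in\mathcal D_N$ be obtained from $v_j$ by replacing $y^a\xi^k$ with $y^a(\partial/(i\omega))^k$.

We first check (7). On $[-1,1]$,

$$T_a^2+T_{2a}^2=T_a^2+(2T_a^2-1)^2\ge7/16.$$

Summing over $0\le a\le L/2$ gives $\sum_{a\le L}T_a^2\ge L/10$. Therefore

$$\max(1,L^2/100)\le|v|^2\le4L^2. \tag{14}$$

The map $(y,\xi)\mapsto(\xi/2,y\xi/2)$ is one-to-one into $[-1,1]^2$, and its Jacobian has modulus at least $1/4$. The $T_a$ are orthogonal, with squared norms less than $4$, for a weight that is at least $1$. Hence $\int_Zvv^T\le64I$. By (14), the first condition in (7) holds with $\beta=6400L^{-2}$.

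Put $\tau=L^{-2}$. Let $\chi$ be the indicator function of $[2\tau,1-2\tau]$, convolved $N$ times with a fixed smooth probability density rescaled to $[-\tau/N,\tau/N]$. Then $\chi\in C_0^\infty((0,1))$ and $\int(1-\chi)=4\tau\le\beta$. This proves (7).

We next check (8). Say that a function $w$ on $Z$ has *type* $\Lambda$ if $|\partial^\mu w|\le\Lambda^\mu$ for $0\le\mu\le N$. By Leibniz's rule, types add under multiplication. Putting one derivative on each convolution factor shows that $\chi$ has type $CL^3$. By Markov's inequality, $(8L^2)^{-\nu}\partial_\xi^\nu v_j$ has type $2L^2$ for every $\nu\ge0$.

The function $S=|v|^2$ is a polynomial of degree at most $2L$ in $y$. By (14) and Markov's inequality, $|\partial^\mu S|\le400(8L^2)^\mu S$. Taylor's formula then gives $|S(y+\zeta)|\ge S(y)/2\ge1/2$ for complex $|\zeta|\le cL^{-2}$. By Cauchy's estimates and the bound $\mu!\le N^\mu$, the function $1/S$ has type $CL^3$. Hence $w_l=\chi v_l/S$ has type $CL^3$.

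Since $u_l=e^{-i\omega y\xi}w_l$, the binomial theorem gives

$$P_j'u_l=e^{-i\omega y\xi}\sum_{\nu=0}^N\frac{(i/\omega)^\nu}{\nu!}\,\partial^\nu\big(w_l\,\partial_\xi^\nu v_j\big).$$

The term with $\nu=0$ is $v_ju_l$. The $\nu$th term has modulus at most $(CL^5/\omega)^\nu/\nu!$. The left side of (8) is therefore at most $CR^2L^5/\omega=O(\omega^{-11/20})$. So (8) holds with $\delta=\omega^{-1/2}$.

Now apply Lemma 2. We have $r\delta\le1/2$ and $(N+2)(\beta+2\sqrt\delta)\le C/L$. Since $r\ge2$, we also have $rN+1\le3^rL^{r/2}$. The coefficient of $m\|f\|_\infty$ in (9) is thus at most

$$(3C/\sqrt L)^r\le L^{-r/4}.$$

For $f=\cos(\omega\Psi)$, the left side of (9) is at least $\frac12-\frac12\omega^{-r}$, because $|\int_0^1e^{-2i\omega y\xi}dy|\le1/\omega$. If $\|f-F\|_1\le1/4$, it follows that

$$mL^{-n/8}\ge\tfrac12-\tfrac12\omega^{-r}-\tfrac14e^{1/2}\ge\tfrac1{20}.$$

For large $\omega$, this gives $m\ge\omega^{n/200}$. ■

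## V. Conclusion

The $L^p$ density theorem for Sigma–Pi networks cannot be strengthened to a bound polynomial in the dimension, for any $p\ge1$ and any activation functions that give integrable neurons. The radial function $\cos(n^2|x|^2)$ already prevents this. For every $p<1$, the same function needs only $O(n^3)$ neurons, with a specially constructed activation function and with no control on the size of the parameters.

We have not determined whether the base $D(\varphi)$ in Theorem 1 is best possible, and the constants in (5) are not optimized.
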